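\documentclass[amsmath,amssymb,pre]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\lead}{\rightsquigarrow}
\numberwithin{equation}{section}

\begin{document}

\title{Limit sets of the renormalization flow for maxima and sums of independent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The renormalization trajectory of a parent distribution need not approach a fixed point. Its accumulation points are the nondegenerate laws reached along subsequences of sample sizes, the partial limits of Khinchin and Doeblin. We determine exactly which sets of laws occur as the full set of partial limits, both for affinely normalized maxima and for affinely normalized sums of independent, identically distributed real variables. No assumption is made on the parent. Such a set must be closed and invariant, and a compact invariant set occurs if and only if it is chain transitive. Without compactness the two problems differ. For sums, every law of the set must be reachable by chains from arbitrarily heavy-tailed laws of the set. For maxima there are three possibilities, one of which permits any further closed invariant set to be added. As an application, each excursion from the Gumbel fixed point found by Bertin and Gy\"orgyi forms, together with that fixed point, the limit set of some parent. Finally, a flow on a compact metric space is conjugate to the renormalization flow on a limit set, for maxima or for symmetric sums, if and only if it is chain transitive and its fixed points embed in a line.
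\end{abstract}

\maketitle
\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{S:intro}

Extreme value statistics (EVS) and the central limit problem each rest on a short list of limit laws. If the affinely normalized maximum of $N$ independent, identically distributed (i.i.d.) variables converges to a nondegenerate law, that law is a Fisher-Tippett distribution \cite{FisherTippett,Gnedenko}. If the normalized sum does, the limit is stable \cite{GK}. Both statements presuppose convergence, and neither says what happens to a parent distribution that belongs to no domain of attraction.

In the renormalization group (RG) picture the limit laws are fixed points, and finite size corrections are governed by the eigenfunctions about them \cite{Gyorgyi08,Gyorgyi10,Calvo}. Bertin and Gy\"orgyi \cite{BG} wrote the RG for maxima as a flow and followed it far from the fixed points. They found trajectories that leave the Gumbel law and return to it, as well as trajectories joining different fixed points, and they pointed out a parallel with the RG for sums. This raises the global question that the list of fixed points leaves open: which sets can an RG trajectory accumulate on?

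In probabilistic terms the accumulation points are the \emph{partial limits} of the parent, the nondegenerate limit laws along subsequences of $N$. We call the set of all of them the \emph{limit set}. For sums its study goes back to Khinchin \cite{Khinchin} and to Doeblin's memoir \cite{Doeblin}; see \cite[\S37]{GK}. Only infinitely divisible laws occur, and each of them does occur. The limit set can be empty, it can be a single stable type, and for Doeblin's universal laws it contains every nondegenerate infinitely divisible law. Later work described the parents partially attracted to a given law \cite{JainOrey,Csorgo}, and the parents with relatively compact trajectories together with their individual limits \cite{Feller,Pruitt}. For maxima, Green \cite{Green} constructed a universal parent, and de Haan and Ridder \cite{deHaanRidder} studied relative compactness. Menon and Pego \cite{MenonPego} turned Doeblin's construction into a theory of chaos for the scaling dynamics of coagulation. To our knowledge, the possible limit sets have not been characterized in either problem.

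We give this characterization for real i.i.d.\ variables and affine normalizations, with no condition on the parent (Theorems \ref{T:max} and \ref{T:sum}). The criteria refer only to the flow on the candidate set itself. They are phrased in terms of chains, that is, RG trajectories interrupted by arbitrarily small jumps. A compact invariant set is a limit set exactly when any two of its points are joined by chains inside it. A noncompact limit set need not have this property, and need not even be connected. The reason is that a trajectory can escape to infinity from any point without producing new partial limits, whereas it cannot in general come back in this way. For sums this leads to one further alternative. For maxima there are two ways to escape, and they lead to three.

The connection between limit sets and chain recurrence is classical for compact dynamical systems \cite{Bowen,Conley}. In the growth theory of subharmonic functions, Azarin and Giner realized chain recurrent sets as limit sets by gluing orbit segments; see \cite{Azarin}. Our treatment of compact sets adapts that idea. The superposition of widely separated scales in Sec.\ \ref{S:sum-suff} descends from \cite{Khinchin,Doeblin}. The main new points are the noncompact alternatives and the proof that no others exist.

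The plan is the following. Section \ref{S:rg} represents the RG for maxima as a shift on measures. Section \ref{S:limit} states and proves the classification for maxima. Section \ref{S:examples} applies it to the fixed line and to the excursions of \cite{BG}, and identifies the compact flows that can occur. Section \ref{S:sum} treats sums, with one construction deferred to Appendix \ref{S:app}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Renormalization transformation for maxima of i.i.d.\ random variables}
\label{S:rg}

For an integrated distribution $\mu$ on $\R$ put
\be
b(s)=\inf\{x:\ \mu(x)\ge e^{-e^{-s}}\},\qquad \nu=db .
\ee
The Stieltjes measure $\nu$ belongs to the space $\cM$ of nonnegative measures on $\R$ that are finite on bounded sets. Every element of $\cM$ arises in this way. It determines $\mu$ up to translation, and it vanishes exactly when $\mu$ is degenerate. Rescaling the random variable multiplies $\nu$ by a positive constant. Replacing $\mu$ by $\mu^N$ replaces $b(s)$ by $b(s+\ln N)$, and hence $\nu$ by $\theta_{\ln N}\nu$, where
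\be
(\theta_t\nu)(A)=\nu(A+t).
\ee

We give $\cM$ the vague topology. It is metrizable, and $\nu_n\to\nu$ means that $\|\nu_n-\nu\|_D\to0$ for every $D$, where
\be
\|\rho\|_D=\sup\Big\{\Big|\int\varphi\,d\rho\Big|:\ \varphi\text{ is 1-Lipschitz and vanishes outside }[-D,D]\Big\}.
\ee
Two measures are called \emph{$\epsilon$-close} if $\|\nu-\nu'\|_{1/\epsilon}\le\epsilon$.

Weak convergence of laws is equivalent to convergence of the functions $b$ at continuity points. Moreover $\theta_t\nu$ is jointly continuous in $(t,\nu)$, and the gaps of the sequence $\ln N$ tend to zero. Therefore a law is a partial limit of the normalized maxima of $\mu$ if and only if its measure belongs to
\be
\omega(\nu)=\{\lambda\ne0:\ c_n\theta_{s_n}\nu\to\lambda\ \text{ for some } c_n>0,\ s_n\to\infty\}.
\ee
This is the limit set of the parent.

The \emph{orbit} of $\lambda$ is $\{c\theta_t\lambda:c>0,\ t\in\R\}$. A set $K\subset\cM\setminus\{0\}$ is \emph{invariant} if it is a union of orbits, and \emph{closed} if $K\cup\{0\}$ is closed. It is \emph{compact} if it consists of the positive multiples of the elements of a compact subset of $\cM\setminus\{0\}$. Limit sets are closed and invariant.

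For a smooth parent, $\nu=a(s)\,ds$, where $a(s)$ is the scale parameter of \cite{BG}. The coefficient $\gamma(s)=\dot a/a$ drives the flow equation derived there,
\be
\partial_sg=(1+\gamma(s)x)\,\partial_xg-1,\qquad \mu=e^{-e^{-g}} .
\label{eq:pde}
\ee
Thus a continuous function $\gamma(\cdot)$ corresponds to the measure
\be
\nu_\gamma(ds)=\exp\Big(\int_0^s\gamma(u)\,du\Big)ds ,
\label{eq:nugamma}
\ee
and the flow translates $\gamma(\cdot)$. If $\theta_t\lambda$ is proportional to $\lambda$ for all $t$, then $e^{-\gamma s}\lambda(ds)$ is translation invariant for some constant $\gamma$. So the fixed points are the measures $e^{\gamma s}ds$, which represent the Fisher-Tippett laws.

The standardization of \cite{BG} requires a density, so we use a smeared version of it. With $h(s)=\max(0,1-|s|)$ put
\be
m_t(\nu)=\int h(s-t)\,\nu(ds),\qquad \hat R_t\nu=\frac{\theta_t\nu}{m_t(\nu)} .
\ee
The RG transformation $\hat R_t\nu$ is defined when $m_t(\nu)>0$, and $\nu$ is \emph{standardized} if $m_0(\nu)=1$. The integer translates of $h$ add up to one. Hence a family of measures is relatively compact when each $m_k$, $k\in\mathbb Z$, is bounded on it.

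%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limit sets of the flow}
\label{S:limit}

\subsection{Chains and the two ends of the flow}

Let $K$ be closed and invariant. An \emph{$\epsilon$-chain} is a sequence $\xi_0,\dots,\xi_r$ of standardized measures, $r\ge0$, with steps $t_i\ge1$, such that $\hat R_{t_i}\xi_i$ is defined and $\epsilon$-close to $\xi_{i+1}$. For standardized $\xi,\zeta\in K$ we write
\be
\xi\lead\zeta
\ee
if there are a compact subset $C$ of $\cM$ contained in $K$ and a number $L$ such that, for every $\epsilon>0$, some $\epsilon$-chain in $C$ with steps at most $L$ starts at $\xi$ and ends at $\zeta$.

Let $\ell\ge2$ be an integer. We say that $\nu$ \emph{rises} at $k$, at level $\ell$, if
\be
m_k(\nu)>0\quad\text{and}\quad m_{k-j}(\nu)\le m_k(\nu)/\ell\quad\text{for } j=1,\dots,\ell .
\ee
It \emph{falls} at $k$ if the same holds with $m_{k+j}$ in place of $m_{k-j}$. When no position is mentioned, $k=0$ is meant. Both conditions are closed among standardized measures, and each implies the same condition at lower levels.

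A rising law has a sharp lower edge on the scale of its bulk, and a falling law has a sharp upper edge. The fixed point $e^{\gamma s}ds$ rises at level $\ell$ when $\gamma\ge\ln\ell$ and falls when $\gamma\le-\ln\ell$. The two conditions thus extend the two ends of the fixed line to the whole space.

\subsection{The classification}

\begin{theorem}\label{T:max}
A set $K\subset\cM\setminus\{0\}$ is the limit set of the normalized maxima of some parent if and only if it is closed and invariant and satisfies at least one of the following conditions.
\begin{itemize}
\item[$(M_0)$] $K$ is compact, and $\xi\lead\zeta$ for all standardized $\xi,\zeta\in K$.
\item[$(M_+)$] Every orbit in $K$ contains a point $\zeta$ such that, for every $\ell$, one has $\xi\lead\zeta$ for some $\xi\in K$ rising at level $\ell$.
\item[$(M_-)$] Every orbit in $K$ contains a point $\zeta$ such that, for every $\ell$, one has $\zeta\lead\xi$ for some $\xi\in K$ falling at level $\ell$.
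\item[$(M_\pm)$] For every $\ell$ there are $\xi,\xi'\in K$, respectively rising and falling at level $\ell$, with $\xi\lead\xi'$.
\end{itemize}
For a nonempty compact $K$ only $(M_0)$ can hold.
\end{theorem}

We prove the last assertion first. If $K$ is compact, there are an integer $D\ge1$ and $c>0$ such that
\be
\lambda([-D,D])\ge c\,\lambda([-2D-3,2D+3])>0\qquad\text{for all }\lambda\in K.
\label{eq:doubling}
\ee
Applying this to $\theta_{-D-2}\xi$, with $\xi\in K$ standardized, gives $\xi([-2D-2,-2])\ge c$. If $\xi$ rises at a level $\ell\ge 2D+2$, this mass is at most $(2D+1)/\ell$. So no element of $K$ rises at a high level, and likewise none falls.

\subsection{From a trajectory to chains}

We now prove necessity. Fix a parent $\nu$, let $K=\omega(\nu)$, and abbreviate $m_k=m_k(\nu)$.

\begin{lemma}\label{L:chain}
For each $n$ let $q_{n,0}<\dots<q_{n,r_n}$ be times with consecutive differences in $[1,L]$, and let $q_{n,0}\to\infty$. Suppose that the measures $\nu_{n,i}=\hat R_{q_{n,i}}\nu$ are defined, and that $\limsup_n\max_i m_j(\nu_{n,i})<\infty$ for every integer $j$. If $\nu_{n,0}\to\xi$ and $\nu_{n,r_n}\to\zeta$, then $\xi\lead\zeta$.
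\end{lemma}

\begin{proof}
If $r_n=0$ infinitely often, then $\xi=\zeta$. So assume $r_n\ge1$. The set $C$ of subsequential limits of sequences $\nu_{n,i_n}$ is compact and lies in $K$, and the distance from $\nu_{n,i}$ to $C$ tends to zero uniformly in $i$. Replace each $\nu_{n,i}$ by a nearest point of $C$, using $\xi$ and $\zeta$ at the ends. We claim that for large $n$ this is an $\epsilon$-chain.

Otherwise take a failing link for infinitely many $n$. Pass to a subsequence along which $\nu_{n,i}\to\lambda$, $\nu_{n,i+1}\to\lambda'$, and the step $t_n$ tends to $t$. Since $m_{t_n}(\nu_{n,i})\,m_{-t_n}(\nu_{n,i+1})=1$, we have $m_t(\lambda)>0$ and $\hat R_t\lambda=\lambda'$. The replacements have the same limits, so the link does not fail for large $n$.
\end{proof}

The next lemma supplies times at which the required bounds hold. Let $W$ be a finite interval of integers on which $m_k$ does not vanish identically. Call $k\in W$ a \emph{peak} if
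\be
m_j\le\ell^{|j-k|}m_k\qquad\text{for all }j\in W.
\label{eq:peak}
\ee

\begin{lemma}\label{L:peak}
Peaks exist, and $m_k>0$ at each peak. With rising and falling understood at level $\ell$ unless stated otherwise:
\begin{itemize}
\item[(a)] If the first peak is at distance at least $\ell$ from the left end of $W$, then $\nu$ rises there. If the last peak is at distance at least $\ell$ from the right end, then $\nu$ falls there.
\item[(b)] If $k<k'$ are consecutive peaks and $k'-k>\ell$, then $\nu$ falls at $k$ or rises at $k'$.
\item[(c)] If $\nu$ rises at $a\in W$ at level $\ell^n+1$, there is no peak in $[a-n,a)$. If it falls at $a$ at that level, there is no peak in $(a,a+n]$.
\end{itemize}
\end{lemma}

\begin{proof}
For $j\in W$ choose $k\in W$ maximizing $m_k\ell^{-|k-j|}$. By the triangle inequality $k$ is a peak, and $m_j\le\ell^{-|k-j|}m_k$. By \eqref{eq:peak}, the last inequality persists if $k$ is replaced by any peak between $j$ and $k$. This proves (a). It also shows that $m_j\le\max(m_k,m_{k'})/\ell$ strictly between consecutive peaks $k<k'$, which proves (b). Positivity and (c) follow directly from \eqref{eq:peak}.
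\end{proof}

Say that the parent \emph{keeps rising} if, at every level, it rises at arbitrarily large integers. Define \emph{keeps falling} in the same way. There are four cases.

\subsubsection{The parent neither keeps rising nor keeps falling}

Choose $\ell$ and $k_0$ such that $\nu$ neither rises nor falls at level $\ell$ at any integer $k\ge k_0$. In a window $W$ lying beyond $k_0$, Lemma \ref{L:peak} shows that every point is within $\ell$ of a peak, and that consecutive peaks are at most $\ell$ apart.

Let $c_n\theta_{s_n}\nu\to\lambda\ne0$, where we may assume $s_n\ge k_0+n$. Take for $W$ the integers in $[s_n-n,s_n+n]$, and let $k_n$ be a peak within $\ell$ of $s_n$. A subsequence of $\hat R_{k_n}\nu$ converges to a point of the compact set
\be
C_\ell=\{\xi\in K:\ m_0(\xi)=1,\ m_j(\xi)\le\ell^{|j|}\text{ for all }j\in\mathbb Z\}.
\ee
Thus $\lambda$ is a multiple of an element of $\bigcup_{|u|\le\ell}\theta_uC_\ell$, and $K$ is compact.

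Given standardized $\xi,\zeta\in K$, choose $s_n\ge k_0+n$ and $s_n'\ge s_n+1$ with $\hat R_{s_n}\nu\to\xi$ and $\hat R_{s_n'}\nu\to\zeta$. Use the window $[s_n-n,s_n'+n]$. Lemma \ref{L:chain} applies to the times $s_n$, the peaks in $[s_n+1,s_n'-1]$, and $s_n'$. This gives $(M_0)$.

\subsubsection{The parent keeps rising but does not keep falling}

Take an orbit in $K$. By passing to a subsequence along which fractional parts converge, we find on this orbit a point $\zeta=\lim\hat R_{s_n}\nu$ with integer $s_n\to\infty$. Let $\ell$ be so large that $\nu$ does not fall at level $\ell$ at any late integer.

Choose integers $a_n\to\infty$ at which $\nu$ rises at level $\ell^n+1$, and thin out $(s_n)$ so that $s_n>a_n$. Take $W=[a_n-n,s_n]$. For large $n$, Lemma \ref{L:peak} shows that all peaks are at least $a_n$, that $\nu$ rises at the first one, and that the last one is within $\ell$ of $s_n$. Start from the last peak at which $\nu$ rises, list the subsequent peaks, and append $s_n$ if it is not listed. By part (b), the gaps in this list are at most $\ell$.

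For a listed peak $q$ and fixed $j$, we have $m_{q+j}/m_q\le\ell^{|j|}$ when $q+j\in W$. For large $n$ the only other possibility is $q+j>s_n$. In that case
\be
m_{q+j}/m_q\le\ell^{j}\,m_{q+j}/m_{s_n},\qquad 0<q+j-s_n\le j ,
\ee
and the right side is bounded because $\hat R_{s_n}\nu$ converges. After passing to a subsequence, Lemma \ref{L:chain} gives $\xi\lead\zeta$ with $\xi$ rising at level $\ell$. This proves $(M_+)$.

\subsubsection{The parent keeps falling but does not keep rising}

This is the mirror image of the previous case. Use $W=[s_n,a_n+n]$, where $\nu$ falls at $a_n>s_n$ at level $\ell^n+1$. List $s_n$ and the peaks up to the first one at which $\nu$ falls. The same bounds give $(M_-)$.

\subsubsection{The parent keeps rising and keeps falling}

Fix $\ell$. Choose $a_n<a_n'$ with $a_n\to\infty$ such that $\nu$ rises at $a_n$ and falls at $a_n'$, both at level $\ell^n+1$. In $W=[a_n-n,a_n'+n]$ all peaks lie in $[a_n,a_n']$. For $n\ge\ell$, the measure $\nu$ rises at the first peak and falls at the last one, at level $\ell$.

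Let $q'$ be the first peak at which $\nu$ falls, and let $q\le q'$ be the last peak up to $q'$ at which it rises. By Lemma \ref{L:peak}(b), consecutive peaks in $[q,q']$ are at most $\ell$ apart. All of them satisfy \eqref{eq:peak} up to distance $n$ on both sides. Lemma \ref{L:chain}, applied along a subsequence, gives $(M_\pm)$. This completes the proof of necessity.

\subsection{From chains to a parent}

The empty set is the limit set of $\nu=\delta_0$, so let $K$ be nonempty, closed and invariant. The construction needs some care, since a gluing error that is tiny in absolute terms becomes a new partial limit if nothing larger lies nearby.

\subsubsection{Gluing a chain}

Given a chain $\xi_0,\dots,\xi_r$ in $K$, define junctions $q_i$, weights $A_i$ and measures $X_i\in K$ by
\be
q_{i+1}=q_i+t_i,\qquad A_{i+1}=A_i\,m_{t_i}(\xi_i),\qquad X_i=A_i\theta_{-q_i}\xi_i .
\ee
The values $q_0\in\R$ and $A_0>0$ are free. Let $\psi_i$ increase linearly from $0$ to $1$ on $[q_i-\frac12,q_i+\frac12]$ and be constant on either side. Put
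\be
\rho=X_0+\sum_{i=1}^r\psi_i\,(X_i-X_{i-1}).
\ee
This is a combination of the $X_i$ by a partition of unity, so $\rho\in\cM$. Away from the unit intervals centered at the junctions it coincides with one of the $X_i$. In particular it equals $X_0$ to the left of $q_0-\frac12$, and $X_r$ to the right of $q_r+\frac12$. We call $\rho$ a \emph{block of level $n$}, $n\ge2$, if
\be
\|A_i^{-1}\theta_{q_i}\rho-\xi_i\|_n\le1/n\qquad\text{for all }i.
\label{eq:block}
\ee
This implies $m_{q_i}(\rho)\ge A_i/2$.

\begin{lemma}\label{L:block}
If $\xi\lead\zeta$, there are blocks of every level built on chains from $\xi$ to $\zeta$.
\end{lemma}

\begin{proof}
Take $C,L$ from the definition, and let $B\ge1$ bound $m_t$ on $C$ for $|t|\le L$. For an $\epsilon$-chain in $C$ with $\epsilon\le1/(L+1)$,
\be
A_{j+1}/A_j=m_{t_j}(\xi_j)\le B,\qquad A_j/A_{j+1}=m_{-t_j}(\hat R_{t_j}\xi_j)\le B+1 .
\ee
Moreover $X_j-X_{j-1}=A_j\theta_{-q_j}(\xi_j-\hat R_{t_{j-1}}\xi_{j-1})$ and
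\be
\rho-X_i=\sum_{j>i}\psi_j(X_j-X_{j-1})-\sum_{1\le j\le i}(1-\psi_j)(X_j-X_{j-1}).
\ee
On $[q_i-n,q_i+n]$ only the terms with $|q_j-q_i|\le n+1$ contribute, and there are at most $2n+3$ of them. If also $\epsilon\le1/(2n+1)$, the left side of \eqref{eq:block} is at most $(2n+3)(n+1)(B+1)^{n+1}\epsilon$. It remains to take $\epsilon$ small.
\end{proof}

\begin{lemma}\label{L:nonew}
Let $\rho_n$ be blocks whose levels tend to infinity. If $c_n\theta_{p_n}\rho_n\to\lambda\neq0$ for some $c_n>0$ and $p_n\in\R$, then $\lambda\in K$.
\end{lemma}

\begin{proof}
Suppose first that the distance from $p_n$ to the junctions of $\rho_n$ is unbounded. Along a subsequence, $c_n\theta_{p_n}\rho_n$ then agrees with an element of $K$ on intervals exhausting $\R$, so $\lambda\in K$.

Otherwise we may assume $p_n-q_n\to u$ for a junction $q_n$, with weight $A_n$ and chain point $\xi_n$. Then $c_n\theta_{q_n}\rho_n\to\theta_{-u}\lambda$, and $c_nA_n\le2c_nm_{q_n}(\rho_n)$ is bounded. By \eqref{eq:block}, $c_nA_n\xi_n\to\theta_{-u}\lambda$ as well. Hence $\lambda\in K$.
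\end{proof}

Choose a countable dense subset of $K$, and on the orbit of each of its elements choose a standardized point. Under $(M_+)$ or $(M_-)$, take the point provided by that condition. List these points as $\zeta_2,\zeta_3,\dots$, with each one repeated infinitely often. It suffices to build a $\nu$ such that $\omega(\nu)\subset K$ and $\omega(\nu)$ contains every $\zeta_n$.

\subsubsection{The compact case}

Assume $(M_0)$. By \eqref{eq:doubling} there are $T_n\ge n$ with $m_{T_n}(\zeta_n)>0$. Let $\rho_n$ be a block of level $n$ from $\hat R_{T_n}\zeta_n$ to $\zeta_{n+1}$.

The right end of $\rho_n$ and the left end of $\rho_{n+1}$ both follow the orbit of $\zeta_{n+1}$. We can therefore place and weight the blocks successively so that these two ends coincide on a gap of length $T_{n+1}$ between their junctions, apart from a half unit at either extremity. Define $\nu$ by switching from one block to the next at the midpoint of each gap.

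Around every late time, $\nu$ agrees with a single block on an interval whose radius tends to infinity. Lemma \ref{L:nonew} gives $\omega(\nu)\subset K$, and \eqref{eq:block} shows that each $\zeta_n$ belongs to $\omega(\nu)$.

\subsubsection{The noncompact cases}

A block of level $n$ can be trimmed on the left in two ways. A \emph{wide} trim deletes $(-\infty,q_0-n]$. A \emph{close} trim deletes $(-\infty,q_0-1]$, and is allowed only if $\xi_0$ rises at level $n$. On the right we delete $[q_r+n,\infty)$ or $[q_r+1,\infty)$, the latter only if $\xi_r$ falls at level $n$.

Choose trimmed blocks of levels $n=2,3,\dots$ as follows.
\begin{itemize}
\item Under $(M_+)$, block $n$ runs from a rising point to $\zeta_n$. It is trimmed closely on the left and widely on the right.
\item Under $(M_-)$, block $n$ runs from $\zeta_n$ to a falling point. It is trimmed widely on the left and closely on the right.
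\item Under $(M_\pm)$, two kinds of block alternate. One runs from a rising point to a falling point and is trimmed closely at both ends. The other is the one-point chain at the next element of the list $(\zeta_n)$, trimmed widely at both ends.
\end{itemize}
In every case, of the two facing ends of consecutive blocks one is close and the other is wide.

Between blocks $n$ and $n+1$ insert a \emph{ramp}. It consists of $n$ atoms at unit spacing, whose masses grow by a factor $n$ at each step from the wide end toward the close end. Its two extreme atoms sit at the two cuts. Choose the weights successively from left to right so that:
\begin{itemize}
\item[(i)] the lightest atom has at least $n$ times the mass of the adjacent trimmed block;
\item[(ii)] the whole ramp has mass at most $A/n$, where $A$ is the weight of the end junction at the adjacent close end.
\end{itemize}
Each requirement compares only two neighboring pieces, so this is possible. Let $\nu$ be the sum of all the pieces.

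Suppose that $c\,\theta_p\nu\to\lambda\ne0$ along a sequence of pairs $(c,p)$ with $p\to\infty$. We write $n$ for the level of the nearest block. After passing to a subsequence, one of two situations occurs.

\emph{First, $p$ stays within bounded distance of a ramp, while its distance to the heavy end of that ramp diverges.} A window $I=[p-D,p+D]$ with $D$ fixed then meets only this ramp and the block at its light end. Let $w$ be the mass of the first atom of the ramp beyond $I$ in the direction of the heavy end. That atom is at bounded distance from $p$, so $cw$ is bounded. By (i) and the geometric growth, $\nu(I)=O(w/n)$. Hence $\lambda((-D,D))=0$ for every $D$, a contradiction.

\emph{Second, $p$ lies in a block $\rho$ or within bounded distance of one of its close ends, while its distance to the wide ends diverges.} On a bounded window around $p$, the measure $\nu$ differs from the untrimmed $\rho$ only beyond a close end. There the deleted mass is $O(A/n)$, by the definition of rising or falling. The added mass is $O(A/n)$ by (ii). At the corresponding end junction $q$, both $m_q(\nu)$ and $m_q(\rho)$ are at least $A/2$. So if either $c\,\theta_p\nu$ or $c\,\theta_p\rho$ converges, then $cA$ is bounded for every close end within bounded distance of $p$, and the other sequence has the same limit.

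By Lemma \ref{L:nonew}, the second situation gives $\lambda\in K$. It also applies when $p$ is a junction carrying a fixed element of the list $(\zeta_n)$. There \eqref{eq:block} shows that this element lies in $\omega(\nu)$. Thus $\omega(\nu)=K$, and Theorem \ref{T:max} is proved.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples of limit sets}
\label{S:examples}

\subsection{Subsets of the fixed line}

\begin{corollary}
A set of Fisher-Tippett types is a limit set if and only if its parameters $\gamma$ form a closed interval, possibly empty, reduced to a point, or unbounded.
\end{corollary}

\begin{proof}
A chain of fixed points moves only by its jumps. So $\xi\lead\zeta$ holds exactly when the set contains the whole parameter interval between $\xi$ and $\zeta$. Condition $(M_0)$ gives the compact intervals, $(M_+)$ and $(M_-)$ add the half-lines, and $(M_\pm)$ gives the whole line.
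\end{proof}

\subsection{Excursions and connections}

\begin{corollary}\label{C:loop}
Let $\gamma(s)$ be continuous, with finite limits $\gamma_\pm$ as $s\to\pm\infty$. The orbit of $\nu_\gamma$, together with the fixed points of parameters $\gamma_\pm$, is a limit set if and only if $\gamma_+=\gamma_-$.
\end{corollary}

\begin{proof}
By \eqref{eq:nugamma} the set is compact, so only $(M_0)$ is relevant. If $\gamma_+=\gamma_-$, one follows the orbit toward the fixed point, jumps across it, and follows the orbit again. This joins any two points.

If $\gamma_+\ne\gamma_-$, the standardized points form an arc whose interior points all move in the same direction. On a compact interior subarc each step advances by at least a fixed amount. Hence, for small $\epsilon$, no $\epsilon$-chain crosses that subarc backward.
\end{proof}

The two families of excursions in \cite[Sec.\ IV\,A]{BG} have $\gamma(s)\to0$ at both ends. For each excursion there is therefore a parent whose partial limits are exactly the Gumbel type and the types on that excursion. A single connection between different fixed points, with its endpoints, is never a complete limit set.

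\subsection{Limit sets that can be enlarged freely}

Condition $(M_\pm)$ passes to larger sets. It holds for the fixed line. It also holds for the two-point laws, which form the orbit of $\delta_0$, because $\delta_0$ rises and falls at every level.

\begin{corollary}\label{C:free}
Every closed invariant set that contains all two-point laws, or all Fisher-Tippett laws, is a limit set.
\end{corollary}

The case $K=\cM\setminus\{0\}$ is Green's theorem \cite{Green}. At the other extreme, some parent has as its partial limits only the two-point laws and the Gumbel type.

\subsection{Flows that occur on limit sets}

A flow on a compact metric space is \emph{chain transitive} if, for every $\epsilon>0$, any two points are joined by orbit segments of duration at least one with jumps smaller than $\epsilon$. Two flows are \emph{conjugate} if a homeomorphism carries one to the other without changing time.

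The types in a compact invariant set $K$ form a compact metric space. Indeed, with $D$ as in \eqref{eq:doubling}, each type has a unique representative satisfying $\int\max(0,D+1-|s|)\,\lambda(ds)=1$.

\begin{theorem}\label{T:univ}
A continuous flow on a nonempty compact metric space is conjugate to the RG flow on the types of a compact limit set of maxima if and only if it is chain transitive and its set of fixed points embeds topologically in $\R$. The limit set can then be chosen to consist of measures \eqref{eq:nugamma} with $\sup_s|\gamma(s)-\gamma_0|\le\epsilon$, for any prescribed $\gamma_0\in\R$ and $\epsilon>0$.
\end{theorem}

\begin{proof}
A compact limit set satisfies $(M_0)$. The map from standardized measures to types is continuous, so it turns our chains into chains of types with small jumps. By \eqref{eq:doubling}, every orbit can be standardized at arbitrarily early and late times. Hence the flow on types is chain transitive. The parameter $\gamma$ embeds its fixed points in $\R$.

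For the converse we use the Bebutov-Kakutani theorem \cite{Kakutani}. It states that a flow on a compact metric space whose fixed points embed in $\R$ has an equivariant embedding into the translation flow on $C(\R,[0,1])$, with locally uniform convergence. Compose this embedding with the map sending $f$ to the standardized multiple of $\nu_{\gamma_0+\epsilon f}$. This map is continuous and injective, and it carries translations to $\hat R_t$.

We obtain a conjugate copy of the flow in $\cM$. Since orbit segments can be subdivided into steps of length in $[1,2]$, its positive multiples satisfy $(M_0)$. Theorem \ref{T:max} provides the parent.
\end{proof}

Thus irrational flows on tori of any dimension, and all transitive Anosov flows, occur as the exact asymptotic dynamics of normalized i.i.d.\ maxima. They do so arbitrarily close to the Gumbel law.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
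\section{RG for sums}
\label{S:sum}

\subsection{RG transformation}

A noninteger power of a characteristic function need not be a characteristic function \cite{Albeverio}. For sums we therefore take the logarithm $\tau$ of the scale as the flow parameter, and act on the L\'evy-Khinchin measure, in the spirit of \cite{Feller,MenonPego}.

An infinitely divisible law is determined up to translation by a finite measure $H$ on $\R$, through the exponent
\be
\int\Big(e^{ikx}-1-\frac{ikx}{1+x^2}\Big)\frac{1+x^2}{x^2}\,H(dx)
\ee
of its characteristic function. An atom of $H$ at zero is a Gaussian component. Taking a convolution power multiplies $H$ by a constant. Dividing the variable by $e^\tau$ replaces $H$ by
\be
D_\tau H=\text{the image of }\ \frac{1+x^2}{e^{2\tau}+x^2}\,H(dx)\ \text{ under }x\mapsto e^{-\tau}x .
\ee
We extend $D_\tau$ to finite measures on $[-\infty,\infty]$, leaving the masses at $\pm\infty$ unchanged. Write $\|H\|$ for the total mass, and $d$ for a bounded Lipschitz metric of weak convergence on this compact interval. For $\tau\ge0$,
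\be
e^{-2\tau}\|H\|\le\|D_\tau H\|\le\|H\|,\qquad \lim_{\tau\to\infty}\|D_\tau H\|=H(\{\pm\infty\}).
\label{eq:mass}
\ee
The quantity $v(H)=\int(1+x^2)\,dH$ is the variance of the law. It satisfies
\be
v(D_\tau H)=e^{-2\tau}v(H),\qquad e^{2\tau}\|D_\tau H\|\uparrow v(H)\quad(\tau\to\infty).
\label{eq:var}
\ee

In this section $\hat R_\tau H=D_\tau H/\|D_\tau H\|$. This is a continuous flow on the compact space $\cQ$ of probability measures on $[-\infty,\infty]$. Let $\cQ_0$ be the invariant subset of measures with no mass at $\pm\infty$.

For a nondegenerate parent $F$ put $H_F=x^2(1+x^2)^{-1}F(dx)$. The classical convergence criterion \cite[\S25]{GK} takes the following form when $F$ has infinite variance. Sums of $N_k\to\infty$ terms, divided by $e^{\tau_k}$ and suitably centered, converge to the law with measure $H\ne0$ if and only if $\tau_k\to\infty$ and $N_kD_{\tau_k}H_F\to H$ weakly on $\R$. The squared truncated mean in the general criterion drops out, because it is negligible compared with the truncated second moment. When the variance is finite, the partial limits are the Gaussian laws and $\hat R_\tau H_F\to\delta_0$.

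In both cases, the partial limits of $F$ are exactly the infinitely divisible laws whose measures are positive multiples of elements of
\be
\omega(F)=\{\lambda\in\cQ_0:\ \hat R_{\tau_n}H_F\to\lambda\text{ for some }\tau_n\to\infty\}.
\ee
To see that every such multiple $c\lambda$ is attained, take $N_n=\lfloor c/\|D_{\tau_n}H_F\|\rfloor$. We call $\omega(F)$ the limit set of the sums.

\subsection{The classification}

For $K\subset\cQ_0$ define $\xi\lead\zeta$ as before. There must be a compact $C\subset K$ and a number $L$ such that, for every $\epsilon>0$, some chain in $C$ goes from $\xi$ to $\zeta$ with steps $t_i\in[1,L]$ and $d(\hat R_{t_i}\xi_i,\xi_{i+1})<\epsilon$.

Call $\xi\in\cQ$ \emph{flat at level $\ell$} if $\|D_\ell\xi\|\ge1-1/\ell$. Measures flat at levels tending to infinity give vanishing mass to every bounded interval. A stable law of index $\alpha$ has $\|D_\tau\xi\|=e^{-\alpha\tau}$, so it is flat at a high level when $\alpha$ is small.

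\begin{theorem}\label{T:sum}
A set $K\subset\cQ_0$ is the limit set of the normalized sums of some nondegenerate parent if and only if it is closed in $\cQ_0$, is invariant under the flow, and satisfies one of the following conditions.
\begin{itemize}
\item[$(S_0)$] $K$ is compact, and $\xi\lead\zeta$ for all $\xi,\zeta\in K$.
\item[$(S_+)$] For every $\zeta\in K$ and every $\ell$, one has $\xi\lead\zeta$ for some $\xi\in K$ that is flat at level $\ell$.
\end{itemize}
For a nonempty compact $K$ only $(S_0)$ can hold. If all elements of $K$ are symmetric, the parent can be taken symmetric.
\end{theorem}

The assertion about compact sets is immediate, because compact subsets of $\cQ_0$ are tight on $\R$.

\subsection{From a trajectory to chains}

Put $K=\omega(F)$, $H=H_F$ and $u(\tau)=\|D_\tau H\|$. The set $K$ is closed in $\cQ_0$ and invariant.

We use the analog of Lemma \ref{L:chain}. Let $a_n\to\infty$ and $s_n\ge a_n+1$, with $\hat R_{a_n}H\to\xi$ and $\hat R_{s_n}H\to\zeta$. Let $C$ be the compact set of subsequential limits of $\hat R_{\tau_n}H$ with $\tau_n\in[a_n,s_n]$. If $C\subset\cQ_0$, then $\xi\lead\zeta$. Indeed, cut $[a_n,s_n]$ into steps of length in $[1,2]$, replace the points by nearest points of $C$, and use uniform continuity of the flow.

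Suppose first that, for some $\ell$, the measure $\hat R_\tau H$ is not flat at level $\ell$ for any large $\tau$. Then $u(\tau+\ell)\le(1-1/\ell)u(\tau)$ eventually. By \eqref{eq:mass}, all accumulation points of the trajectory lie in $\cQ_0$. So $K$ is compact, and the preceding paragraph gives $(S_0)$.

Otherwise, flat times of every level occur arbitrarily late. Fix $\ell$ and $\zeta=\lim\hat R_{s_n}H\in K$. Let $a_n$ be the last time not exceeding $s_n-1$ at which the trajectory is flat at level $\ell$. Then $a_n\to\infty$, and we may assume that $\hat R_{a_n}H$ converges to some $\xi$, which is flat at level $\ell$.

Consider a subsequential limit along $\tau_n\in[a_n,s_n]$. If $s_n-\tau_n$ is bounded, the limit lies on the orbit of $\zeta$. If $s_n-\tau_n\to\infty$, then for each $j$ and all large $n$,
\be
u(\tau_n+1+j\ell)\le(1-1/\ell)^ju(\tau_n),
\ee
so the limit has no mass at infinity. Hence $C\subset\cQ_0$ and $\xi\lead\zeta$. This proves $(S_+)$.

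\subsection{From chains to a parent}
\label{S:sum-suff}

A parent with slowly varying tails has empty limit set \cite[\S37]{GK}, so let $K\ne\emptyset$. It suffices to construct a nonzero finite measure $H$ on $\{x\in\R:|x|\ge1\}$ whose trajectory has $K$ as its set of accumulation points in $\cQ_0$. The parent proportional to $\delta_0+(1+x^2)x^{-2}H$ then has $H_F$ proportional to $H$. If $K$ consists of symmetric measures, averaging $H$ with its reflection does not change this set.

Fix a continuous even function $\chi$ with $0\le\chi\le1$, equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Put $\sigma(\xi)=v(\chi\xi)$, a continuous function on $\cQ$ with values in $[0,5]$.

Consider a finite or infinite sequence $\xi_i$ in a compact set $C\subset\cQ_0$, with steps $t_i\in[1,L]$ and auxiliary numbers $\eta_i\in(0,1]$. Define
\be
e_i=|\sigma(\hat R_{t_i}\xi_i)-\sigma(\xi_{i+1})|,\qquad \kappa_i=\frac{e_i+|\eta_i-\eta_{i+1}|}{\eta_{i+1}},
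\ee
\be
q_0=0,\quad q_{i+1}=q_i+t_i,\qquad A_0=1,\quad A_{i+1}=(1+\kappa_i)\,\|D_{t_i}\xi_i\|\,A_i .
\ee
In the infinite case assume that $\kappa_i\to0$. The following lemma is proved in Appendix \ref{S:app}.

\begin{lemma}\label{L:shadow}
There is a finite measure $B=P+B'$ on $\R$, with $P$ carried by $[-2,2]$, $v(P)=\sigma(\xi_0)+\eta_0$, and $B'$ carried by $\{|x|\ge1\}$, that has the following property. For every $\delta>0$ there are $\epsilon>0$ and $J$, depending only on $C,L,\delta$, such that
\be
d(A_i^{-1}D_{q_i}B,\ \xi_i)<\delta
\ee
whenever $d(\hat R_{t_j}\xi_j,\xi_{j+1})$, $\eta_j$ and $\kappa_j$ are less than $\epsilon$ for all $j\ge i-J$.
\end{lemma}

Let $(\zeta_n)$ be dense in $K$, with each term repeated infinitely often.

\subsubsection{The compact case}

Assume $(S_0)$. Concatenate the exact steps from $\zeta_n$ to $\hat R_1\zeta_n$ with increasingly accurate chains from $\hat R_1\zeta_n$ to $\zeta_{n+1}$. After subdividing steps, this is an infinite chain in $C=K$ with $L=2$ and with jumps tending to zero. Let $\eta_i$ decrease to zero so slowly that $\eta_{i+1}/\eta_i\to1$ and $e_i/\eta_{i+1}\to0$. Then $\kappa_i\to0$, and Lemma \ref{L:shadow} shows that the accumulation points of $\hat R_\tau B$ form exactly $K$.

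If $v(B)<\infty$, then $K=\{\delta_0\}$, and a Gaussian parent will do. Otherwise \eqref{eq:var} gives $\|D_\tau P\|=o(\|D_\tau B\|)$, and we take $H=B'$.

\subsubsection{The noncompact case}

Assume $(S_+)$. For each large $n$ choose $\xi\lead\zeta_n$ with $\xi$ flat at level $n$. Prolong the chains by $j$ exact unit steps along the orbit of $\zeta_n$, where $\|D_j\zeta_n\|\le n^{-2}$. The prolonged chains still lie in a fixed compact subset of $K$. Apply Lemma \ref{L:shadow} with a small constant $\eta_i\le1/n$ and a sufficiently accurate chain.

As $n\to\infty$, flatness gives $v(P)\to0$, while $\|B\|\to1$. By \eqref{eq:mass} and \eqref{eq:var}, $\|D_\tau P\|/\|D_\tau B\|\to0$ uniformly in $\tau\ge0$. So we may discard $P$.

Put $B_n=B'/\|B'\|$ and $u_n(\tau)=\|D_\tau B_n\|$. Let $p_n$ be the time at which the chain reaches $\zeta_n$, and $p_n'$ the time at which the prolonged chain ends. We have obtained the following properties as $n\to\infty$.
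\begin{itemize}
\item[(a)] The distance from $\hat R_\tau B_n$ to $K$ tends to zero uniformly for $0\le\tau\le p_n'$, and $d(\hat R_{p_n}B_n,\zeta_n)\to0$.
\item[(b)] $u_n(p_n')=O(n^{-2})\,u_n(p_n)$.
\item[(c)] For $\tau\le0$ we have $1\le u_n(\tau)\le2$, and $(D_\tau B_n)([-M,M])\le2B_n([-M,M])\to0$ for every $M$.
\end{itemize}
Property (b) uses $\kappa_i=0$ on the exact steps. Property (c) uses that $B_n$ is carried by $\{|x|\ge1\}$ and is close to a flat measure.

Starting from any positive value, define $\beta_{n+1}=\beta_nu_n(p_n)/n$. Then choose $r_n\ge0$ successively, with $r_n>r_{n-1}+p_{n-1}'+1$ and so large that
\be
\sum_{j<n}\beta_ju_j(r_n-r_j)\le\beta_{n+1}/n .
\ee
This is possible by \eqref{eq:mass}. Put $H=\sum_n\beta_nD_{-r_n}B_n$. For $r_n\le\tau\le r_{n+1}$,
\be
D_\tau H=\beta_nD_{\tau-r_n}B_n+\beta_{n+1}D_{\tau-r_{n+1}}B_{n+1}+E,\qquad\|E\|=O(\beta_{n+1}/n).
\label{eq:two}
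\ee
By (c), the second term has mass between $\beta_{n+1}$ and $2\beta_{n+1}$, and this mass escapes to $\pm\infty$.

Suppose that $\hat R_\tau H$ converges along some sequence to $\lambda\in\cQ_0$. Then the first term of \eqref{eq:two} must carry all but a vanishing fraction of the mass. For $\tau-r_n\ge p_n'$ its mass is $O(\beta_{n+1}/n)$ by (b), so eventually $\tau-r_n<p_n'$. By (a), $\lambda$ lies in the closure of $K$, and hence in $K$.

Conversely, at $\tau=r_n+p_n$ the first term has mass $n\beta_{n+1}$ and dominates. By (a), every $\zeta_n$ is an accumulation point. This proves Theorem \ref{T:sum}.

\subsection{Examples and comparison with maxima}

The fixed points in $\cQ_0$ are the stable laws. They form a triangle parameterized by index and skewness, with the Gaussian law at its apex and with the side $\alpha=0$ missing. Two fixed points are joined by arbitrarily fine chains of fixed points in a compact set exactly when they lie in the same component of that set. Theorem \ref{T:sum} therefore gives the following.

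\begin{corollary}
A closed set of stable laws is a limit set if and only if either it is compact and connected, or each of its points lies in compact connected subsets that reach arbitrarily small indices $\alpha$.
\end{corollary}

For example, the stable laws with $0<\alpha\le1$ and skewness $\pm1$ form a disconnected limit set.

The Poisson laws with positive jumps, together with the Gaussian law, correspond to $K=\{\delta_x:0\le x<\infty\}$. This set satisfies $(S_+)$. If the Cauchy law is added, it is an isolated fixed point, which no fine chain can enter, and the enlarged set is not a limit set. This contrasts with Corollary \ref{C:free}. The analogy between maxima and sums thus fails for noncompact limit sets. For compact ones it is exact in the following sense.

\begin{corollary}
A continuous flow on a nonempty compact metric space is conjugate to $\hat R_\tau$ on the limit set of the sums of some symmetric parent if and only if it is chain transitive and its set of fixed points embeds topologically in $\R$.
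\end{corollary}

\begin{proof}
Necessity follows from $(S_0)$, since the symmetric stable laws are parameterized by $\alpha$. For sufficiency, repeat the proof of Theorem \ref{T:univ}, sending $f\in C(\R,[0,1])$ to the element of $\cQ_0$ proportional to
\be
\frac{x^2}{1+x^2}\,\exp\Big(-\int_0^{\ln|x|}\big(1+\tfrac12f(u)\big)du\Big)\frac{dx}{|x|}.
\ee
This map is injective, it is continuous by dominated convergence, and it carries translations to $\hat R_\tau$. Its values are symmetric, so Theorem \ref{T:sum} provides a symmetric parent.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and outlook}

The classical limit theorems list the limit sets that consist of one type. Theorems \ref{T:max} and \ref{T:sum} list all limit sets, for maxima and sums of real i.i.d.\ variables under affine normalization. The compact ones are the chain transitive sets. As abstract flows, they are restricted in addition only by the topology of their fixed points, both for maxima and for symmetric sums. The noncompact ones are governed by the ways in which a trajectory can pass through infinity. Maxima have two such ends, extending $\gamma\to\pm\infty$, while sums have only the end $\alpha\to0$.

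Several questions remain open here. In the noncompact case our parents are built from pieces of very different sizes, and we have not determined which limit sets survive under a shape constraint such as unimodality. For random vectors normalized by matrices, a trajectory can degenerate in many more directions, and the corresponding list of alternatives is not known to us. The same holds for the joint limit set of the sum and the maximum of one sample.

\appendix
\section{A measure that follows a chain}
\label{S:app}

We prove Lemma \ref{L:shadow}. The measure is assembled from the jumps of each $\xi_i$ at its own scale. The variance carried by small jumps is never damped relative to the Gaussian fixed point, so errors in it could accumulate. We correct them exactly at each step by adding a small atom.

Put $\chi_t(x)=\chi(e^{-t}x)$, so that $\chi_t\ge\chi$ for $t\ge1$. Put $w_i=e^{2t_i}\|D_{t_i}\xi_i\|\in[1,e^{2L}]$. By \eqref{eq:var},
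\be
v(\chi_{t_i}\xi_i)=w_i\,\sigma(\hat R_{t_i}\xi_i).
\label{eq:A1}
\ee
Define $g_i$ by
\be
5g_i=(1+\kappa_i)\,w_i\,\big(\sigma(\xi_{i+1})+\eta_{i+1}\big)-w_i\,\sigma(\hat R_{t_i}\xi_i)-\eta_i .
\label{eq:A2}
\ee
The definition of $\kappa_i$ gives $(1+\kappa_i)(\sigma(\xi_{i+1})+\eta_{i+1})\ge\sigma(\hat R_{t_i}\xi_i)+\eta_i$. Hence
\be
0\le5g_i\le e^{2L}(7\kappa_i+\eta_{i+1}).
\ee

Set $P=P_{-1}=\chi\xi_0+\eta_0\delta_0$, and for each step put
\be
P_i=A_iD_{-q_i}\big((\chi_{t_i}-\chi)\xi_i+g_i\delta_2\big).
\ee
If the chain ends at $r$, put $P_r=A_rD_{-q_r}((1-\chi)\xi_r)$. Let $B'=\sum_{i\ge0}P_i$ and $B=P+B'$. For $i\ge0$, the measure $P_i$ is carried by $\{|x|\ge e^{q_i}\}$, and $\sum_{j<i}P_j$ is carried by $\{|x|\le2e^{q_i}\}$. Since $v(\delta_2)=5$, induction using \eqref{eq:A1} and \eqref{eq:A2} gives
\be
v\Big(\sum_{j<i}P_j\Big)=A_ie^{2q_i}\big(\sigma(\xi_i)+\eta_i\big).
\label{eq:A3}
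\ee

Compactness of $C\subset\cQ_0$ implies $\max_{\xi\in C}\|D_1\xi\|<1$. So there is $c<1$, depending only on $C$, such that $A_{j+1}\le cA_j$ whenever $\kappa_j$ is small enough. For $j\ge i\ge0$ we also have
\be
\|D_{q_i}P_j\|\le2(1+g_j)A_j ,
\label{eq:A4}
\ee
with $g_r=0$ for a final piece. In particular $B$ is finite.

Suppose that the conclusion of the lemma fails for some $\delta$. Then there is a sequence of chains and indices $i$, with $\epsilon\to0$ and $J\to\infty$, along which the distance is at least $\delta$. Pass to a subsequence with three properties. First, $\xi_i\to\lambda\in C$. Second, the numbers of steps before and after $i$ are each constant or divergent. Third, $q_{i+k}-q_i\to u_k$ for each fixed integer $k$ in the range of the chain. Note that $|u_k|\ge|k|$.

The jumps and the $\kappa_j$ tend to zero, so for each such $k$,
\be
\frac{A_{i+k}}{A_i}\,D_{q_i-q_{i+k}}\xi_{i+k}\to\lambda .
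\ee
The $g_j$ tend to zero as well. Therefore, for every piece belonging to a step,
\be
A_i^{-1}D_{q_i}P_{i+k}\to(\chi_{u_{k+1}}-\chi_{u_k})\lambda .
\label{eq:A5}
\ee
An initial piece at bounded distance converges in the same way to $\chi_{u_k}\lambda$, with $k=-i$. A final piece at bounded distance converges to $(1-\chi_{u_k})\lambda$, with $k=r-i$.

Consider the pieces with $j\ge i$. If their number is bounded, their rescaled sum tends to $(1-\chi)\lambda$ by telescoping. Otherwise, those with $i\le j<i+m$ contribute $(\chi_{u_m}-\chi)\lambda$ in the limit, and the rest have mass $O(c^m)$ by \eqref{eq:A4}. Since $\lambda$ has no mass at infinity, letting $m\to\infty$ gives the same limit $(1-\chi)\lambda$.

Now consider the pieces with $j<i$. If their number is bounded, their rescaled sum tends to $\chi\lambda$ by telescoping. Otherwise, those with $i-m\le j<i$ contribute $(\chi-\chi_{u_{-m}})\lambda$ in the limit. The rest are carried by $[-2e^{-m},2e^{-m}]$, and by \eqref{eq:A3} their total value of $v$ tends to $v(\chi_{u_{-m}}\lambda)$. Letting $m\to\infty$, this remainder supplies exactly the atom $\lambda(\{0\})\delta_0$. So the limit is again $\chi\lambda$.

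Thus $A_i^{-1}D_{q_i}B\to\lambda$. Since also $\xi_i\to\lambda$, this is a contradiction, and Lemma \ref{L:shadow} is proved.

\end{document}
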